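\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ms}{\operatorname{ms}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cf}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Zeros of the Limit Variance]{On the Zeros of the Limit Variance of the Symbolic Correlation Integral under Short-range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit variance of the estimated symbolic correlation integral vanishes if the ordinal patterns are uniformly distributed. Schnurr, Silbernagel and Ruiz Mar\'in asked whether autocovariances can make it vanish for other distributions. We answer this for all feasible distributions without forbidden patterns. Under summable mixing and pattern approximation coefficients, zero variance is possible if and only if the distribution is rational and a certain linear Diophantine equation is solvable. These distributions form a countable set, which is dense for patterns of order at least three, and for each of them there is a finitely dependent example. For functionals of i.i.d.\ sequences we find the exact rate at which the obstruction disappears. It holds if a pattern can be recovered from $2k+1$ innovations with error probability $o(1/k)$, whereas at the rate $O(1/k)$ every feasible distribution without forbidden patterns admits zero variance. Under the summability condition we also determine the limit law in the degenerate case.
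\end{abstract}
\maketitle

\section{Background and Introduction}

The ordinal pattern of $d$ distinct real numbers is the vector of their ranks. Since the work of \citet{BP02}, the distribution $p=(p_\pi)_{\pi\in S_d}$ of the patterns in a sliding window has served to quantify the complexity of a time series. One summary of it is the symbolic correlation integral (SCI)
\[
S^d=\sum_{\pi\in S_d}p_\pi^2
\]
of \citet{CMR19}, whose negative logarithm is the R\'enyi-2 permutation entropy. It is estimated by $S_n^d$, the proportion of pairs among $n$ windows that show the same pattern.

For approximating functionals of absolutely regular sequences, \citet{SSR24} obtain $\sqrt n(S_n^d-S^d)\xrightarrow{d}N(0,4\sigma^2)$ with
\begin{equation}\label{eq:sigma}
\sigma^2=\Var(p_{\Pi_0})+2\sum_{k\ge1}\Cov(p_{\Pi_0},p_{\Pi_k}),
\end{equation}
where $\Pi_t$ is the pattern at time $t$. Studentized tests based on this result need $\sigma^2>0$. Their Proposition~4.6 shows that $\sigma^2=0$ if $p$ is uniform. They leave open whether, and under which conditions, the covariances in \eqref{eq:sigma} can cancel a positive first term. \citet{SRS26} prove a functional limit theorem and show that the first term vanishes exactly when $p$ is uniform on its support, but the cancellation problem remains unresolved there. The limit theory for permutation entropy of \citet{SW25} is likewise divided into a uniform and a non-uniform case.

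In this paper we determine how far a converse to that proposition can go. The answer is arithmetic. Let $\beta_k$ be the mixing coefficients of the background sequence, and let $\delta_k$ be the smallest error probability with which a pattern can be recovered from the $2k+1$ nearest background variables. We define a countable set $\mathcal E_d$ of rational distributions, dense among the feasible ones if $d\ge3$, and prove the following.
\begin{enumerate}
\item If $\sum_k(\beta_k+\delta_k)<\infty$, or if the background is i.i.d.\ and $\delta_k=o(1/k)$, then the variance stays bounded away from zero unless $p\in\mathcal E_d$.
\item Every $p\in\mathcal E_d$ with positive entries is the pattern distribution of a finitely dependent series with $\sigma^2=0$.
\item With an i.i.d.\ background and $\delta_k=O(1/k)$, zero variance occurs for every feasible $p$ with positive entries.
\end{enumerate}
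For $d=3$, for instance, $\sigma^2$ can vanish at $p=(1,1,1,2,2,3)/10$. Under the conditions in (1) it cannot vanish at $p=(2,1,1,1,1,2)/8$, whatever the model.

That zero long-run variance leads to a coboundary is classical. We use Gordin's $L^1$ argument for this (see \citealp{EJ85}); the $m$-dependent case is treated by \citet{J15}. It is also known that a non-zero two-valued coboundary excludes weak mixing (see \citealp{AR17}), which explains the case $d=2$. For larger $d$ the values $p_\pi$ may generate a dense subgroup of $\bbr$, and that argument gives nothing. Arithmetic obstructions of a related kind arise for finitary isomorphisms with finite expected code length \citep{S84}. At the rate $o(1/k)$, where Gordin's series may diverge, we use periodic configurations instead, in the spirit of \citet{L72}. Our examples rest on the description of pattern distributions as flows \citep{ABLLP13,BP20} and on the finitely dependent processes of \citet{HL16}. The example in (3) uses the Cartesian tree of \citet{V80} and an unbiased rounding scheme similar to the pivotal method of \citet{DT98}.

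Section~\ref{sec:def} fixes the framework. In Section~\ref{sec:main} we describe $\mathcal E_d$ and state the main theorems. The lower bound is proved in Section~\ref{sec:lower} and the examples are built in Section~\ref{sec:examples}. Section~\ref{sec:appl} treats special cases, the limit law under degeneracy and other entropies. Appendix~\ref{app} contains a resampling lemma.

\section{Mathematical Definitions}\label{sec:def}

Fix $d\ge2$. Let $(Z_t)_{t\in\bbz}$ be stationary with values in a standard Borel space, and put $\ca_k^l=\sigma(Z_k,\dots,Z_l)$. Let $\beta_k$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. A \emph{time series} is a real-valued functional $X_t=F((Z_{t+j})_{j\in\bbz})$ which almost surely has no ties.

We write $\Pi_t\in S_d$ for the pattern of $\overline X_t=(X_t,\dots,X_{t+d-1})$, $p$ for its law, and $N_n\in\bbz^{S_d}$ for the vector of pattern counts among $\Pi_1,\dots,\Pi_n$. With the Euclidean norm and inner product, $S_n^d=(|N_n|^2-n)/(n(n-1))$, and therefore
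\begin{equation}\label{eq:identity}
(n-1)(S_n^d-S^d)=2\langle p,N_n-np\rangle+\frac{|N_n-np|^2}{n}-(1-S^d).
\end{equation}
We put $\sigma_n^2=n^{-1}\Var\langle p,N_n\rangle$.

\begin{definition}
The \emph{pattern approximation coefficients} are
\[
\delta_k=\min_\psi\bbp\big(\Pi_0\ne\psi(Z_{-k},\dots,Z_k)\big).
\]
We fix a minimizer $\psi_k$ and put $\Pi_t^{(k)}=\psi_k(Z_{t-k},\dots,Z_{t+k})$.
\end{definition}

The sequence $(\delta_k)$ is non-increasing. We work under one of the conditions
\begin{align}
&\textstyle\sum_k(\beta_k+\delta_k)<\infty,\tag{S}\\
&(Z_t)\text{ is i.i.d.\ and }k\delta_k\to0.\tag{I}
\end{align}
Theorem~18.6.3 of \citet{IL71} gives convergence of the covariance series and the central limit theorem for a bounded functional $Y$, provided that the strong mixing coefficients and the numbers $\bbe|Y-\bbe(Y|\ca_{-k}^k)|$ are summable. Hence (S) implies
\begin{equation}\label{eq:clt}
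n^{-1/2}(N_n-np)\xrightarrow{d}G\sim N(0,\Sigma),\qquad n^{-1}\Cov(N_n)\to\Sigma,
\end{equation}
and $\sigma_n^2\to\sigma^2=p'\Sigma p$.

To compare with \citet{SSR24}, let $a_k=\bbe|X_0-\bbe(X_0|\ca_{-k}^k)|$, and let $\ms(x)=\min_{i\ne j}|x_i-x_j|$ be their minimal spread.

\begin{lemma}\label{lem:compare}
Let $\phi$ be concave and non-decreasing with $\phi(0)=0$ and $\bbp(\ms(\overline X_0)\le2\varepsilon)\le\phi(\varepsilon)$ for all $\varepsilon>0$. Then $\delta_{k+d-1}\le(d+1)\sqrt{\phi(a_k)}$.
\end{lemma}

\begin{proof}
Replace each $X_t$ in $\overline X_0$ by $\bbe(X_t|\ca_{t-k}^{t+k})$. The pattern is unchanged if all $d$ errors are at most $\varepsilon$ and $\ms(\overline X_0)>2\varepsilon$. Thus $\delta_{k+d-1}\le\phi(\varepsilon)+da_k/\varepsilon$. We may assume $0<\phi(a_k)\le1$. For $\varepsilon=a_k/\sqrt{\phi(a_k)}$, concavity gives $\phi(\varepsilon)\le\sqrt{\phi(a_k)}$.
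\end{proof}

By the Cauchy--Schwarz inequality, their condition $\sum_kk^2(\beta_k+a_k+\phi(a_k))<\infty$ therefore implies (S) whenever the modulus $\phi$ is concave. This includes the Lipschitz and H\"older cases; we make no claim for non-concave $\phi$. The assumptions of \citet[Theorem~4.6]{SRS26} give $\delta_k=O(k^{-6})$ by the same argument, and they imply (S) as well.

\begin{definition}
The \emph{overlap graph} has vertex set $S_{d-1}$. Each $\pi\in S_d$ is an edge leading from the pattern of its first $d-1$ entries to that of its last $d-1$ entries. A vector $c\in\bbr^{S_d}$ is a \emph{circulation} if inflow equals outflow at every vertex, and its \emph{mass} is $\sum_\pi c_\pi$. We write $P_d$ for the set of non-negative circulations of mass one, and $P_d^\circ$ for those with positive entries. The set of integer circulations of mass one, with entries of either sign, is denoted by $\Lambda$.
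\end{definition}

The sequence $(\Pi_t)$ is a walk in this graph, so stationarity gives $p\in P_d$. We call the elements of $P_d$ \emph{feasible}. The graph is strongly connected, and every vertex has $d$ incoming and $d$ outgoing edges. In particular, the uniform distribution $u$ belongs to $P_d^\circ$, and $P_d$ has dimension $d!-(d-1)!$ \citep{BP20}. The increasing pattern is a loop, so $\Lambda\neq\emptyset$. As the circulations form a rational subspace, $\Lambda$ and $P_d$ have the same affine hull.

\section{The Symbolic Correlation Integral and its Exceptional Distributions}\label{sec:main}

It costs nothing to treat all linear statistics $\langle w,N_n\rangle$ at once. The SCI corresponds to $w=p$.

\begin{definition}
A \emph{lattice flat} is the affine hull of a non-empty subset of $\Lambda$. For $w\in\bbr^{S_d}$, we call $p\in P_d$ \emph{$w$-exceptional} if it lies in a lattice flat on which $\langle w,\cdot\rangle$ is constant. The set of all $p\in P_d$ which are $p$-exceptional is denoted by $\mathcal E_d$.
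\end{definition}

\begin{proposition}\label{prop:arith}
A distribution $p\in P_d$ belongs to $\mathcal E_d$ if and only if all $p_\pi$ are rational and
\begin{equation}\label{eq:dioph}
\sum_{\pi}m_\pi p_\pi=\sum_\pi p_\pi^2\qquad\text{for some }m\in\Lambda.
\end{equation}
In this case, if $p_\pi=n_\pi/q$ with integers $n_\pi$ and $q$, then $q$ divides $\sum_\pi n_\pi^2$. Moreover, $\mathcal E_2\cap P_2^\circ=\{u\}$, while $\mathcal E_d$ is dense in $P_d$ for $d\ge3$.
\end{proposition}

\begin{proof}
The function $\langle p,\cdot\rangle$ is constant on a flat through $p$ exactly when $p$ is the point of that flat nearest to the origin. For a flat spanned by integer points this point is rational, and each spanning point solves \eqref{eq:dioph}. Conversely, let $qp$ be integral and let $m$ solve \eqref{eq:dioph}. Then $m'=qp-(q-1)m\in\Lambda$ is also a solution, and $p$ lies in the affine hull of $m$ and $m'$. Multiplying \eqref{eq:dioph} by $q$ gives the divisibility.

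For $d=2$, the lattice flats are the points $(j,1-j)$, $j\in\bbz$, and the line through them.

Let $d\ge3$, and let $\mathcal L$ be the lattice of integer circulations of mass zero. Take a primitive vector $v$ of the dual lattice in the span of $\mathcal L$, so that $\langle v,\mathcal L\rangle=\bbz$. The level sets of $\langle v,\cdot\rangle$ on $\Lambda$ span parallel hyperplanes in the affine hull of $P_d$, at spacing $1/|v|$. Since $u$ is the point of this hull nearest to the origin, the nearest points of the hyperplanes lie on the line $u+\bbr v$, again at spacing $1/|v|$. Those which lie in $P_d$ belong to $\mathcal E_d$. As $\mathcal L$ has rank at least two, every direction in its span is a limit of directions of primitive vectors with $|v|\to\infty$. Density follows.
\end{proof}

We can now state the two main results.

\begin{theorem}\label{thm:main}
For $p\in P_d^\circ$ the following are equivalent.
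\begin{enumerate}
\item[(a)] $p$ is rational and \eqref{eq:dioph} holds.
\item[(b)] Some time series satisfying \textup{(S)} or \textup{(I)} has pattern distribution $p$ and $\liminf_n\sigma_n^2=0$.
\item[(c)] Some bounded, finitely dependent time series with absolutely continuous finite-dimensional distributions has pattern distribution $p$, and its sums $\sum_{t=1}^n(p_{\Pi_t}-S^d)$ are bounded by a constant.
\item[(d)] Some functional of an i.i.d.\ sequence with exponentially decreasing $\delta_k$ has pattern distribution $p$ and $\sigma_n^2=O(1/n)$.
\end{enumerate}
The implication \textup{(b)}$\Rightarrow$\textup{(a)} holds for every $p\in P_d$.
\end{theorem}

The series in (c) satisfy the assumptions of \citet{SSR24} with $Z=X$. Thus, for $d\ge3$, no strengthening of the rates in their theorem can ensure $\sigma^2>0$ for all non-uniform $p$. The next theorem shows that (I) cannot be weakened to $\delta_k=O(1/k)$.

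\begin{theorem}\label{thm:sharp}
For every $p\in P_d^\circ$ there is a bounded functional of an i.i.d.\ sequence, with absolutely continuous finite-dimensional distributions and pattern distribution $p$, such that
\[
\delta_k=O(k^{-1}),\qquad a_k=O(k^{-2}),\qquad \bbp(\ms(\overline X_0)\le\varepsilon)=O(\varepsilon)
\]
and $\bbe|N_n-np|^2=O(\log n)$. In particular, $\sigma_n^2\to0$ and $S_n^d-S^d=O_\bbp(\sqrt{\log n}/n)$.
\end{theorem}

By Lemma~\ref{lem:compare}, the threshold is also exact for the constants $a_k$. For an i.i.d.\ background and a Lipschitz modulus $\phi$, the obstruction holds if $a_k=o(k^{-2})$, and it disappears at $a_k=O(k^{-2})$.

\section{A Lower Bound for the Limit Variance}\label{sec:lower}

The following theorem, together with Proposition~\ref{prop:arith}, gives (b)$\Rightarrow$(a).

\begin{theorem}\label{thm:lower}
Assume \textup{(S)} or \textup{(I)}, and let $w\in\bbr^{S_d}$. If $p$ is not $w$-exceptional, then
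\[
\liminf_{n\to\infty}n^{-1}\Var\langle w,N_n\rangle>0.
\]
\end{theorem}

We scale $w$ so that $\max w-\min w\le1$ and put
\[
f(\pi)=w_\pi-\langle w,p\rangle,\qquad f_t=f(\Pi_t),\qquad W_n=\sum_{t=1}^nf_t=\langle f,N_n\rangle .
\]
Under either condition we shall verify the hypothesis of the next lemma.

\begin{lemma}\label{lem:closing}
Suppose that for all large $n$ there are integer circulations $c_n$ of mass $n$ with $\langle f,c_n\rangle=0$ and $c_n/n\to p$. Then $p$ is $w$-exceptional.
\end{lemma}

\begin{proof}
The set $\Lambda_f=\{m\in\Lambda:\langle f,m\rangle=0\}$ contains $m=c_{n+1}-c_n$ and $m'=c_n-(n-1)m$. Hence $c_n/n=(1-1/n)m+m'/n$ lies in the affine hull of $\Lambda_f$. This flat is closed, and $\langle w,\cdot\rangle$ is constant on it.
\end{proof}

\subsection{Summable coefficients}

\begin{lemma}\label{lem:cob}
Under \textup{(S)} the sequence $(\Pi_t)$ is absolutely regular. If in addition $\liminf_n\Var(W_n)/n=0$, then $f_t=g_t-g_{t+1}$ for a stationary, integrable and centered sequence $(g_t)$. The variable $g_t$ is almost surely a function of $(\Pi_s)_{s<t}$, and also a function of $(\Pi_s)_{s\ge t}$. Its distribution is discrete.
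\end{lemma}

\begin{proof}
For $j\ge0$, replace $\Pi_{-j}$ by $\Pi_{-j}^{(k+j)}$ and $\Pi_{3k+j}$ by $\Pi_{3k+j}^{(k+j)}$. The new half-sequences are measurable with respect to $\ca_{-\infty}^k$ and $\ca_{2k}^\infty$. Each differs from the original with probability at most $\sum_{j\ge k}\delta_j$. So the absolute regularity coefficient of $(\Pi_t)$ at lag $3k$ is at most $\beta_k+4\sum_{j\ge k}\delta_j$, which tends to zero.

Let $\cf_t=\ca_{-\infty}^t$. Approximating $\Pi_t$ by $\Pi_t^{(k)}$ gives
\[
\|\bbe(f_t|\cf_0)\|_1\le2\delta_k+2\beta_k\quad(t\ge2k),\qquad\|f_{-k}-\bbe(f_{-k}|\cf_0)\|_1\le2\delta_k .
\]
Hence the series
\begin{align*}
g_t&=\sum_{s\ge t}\bbe(f_s|\cf_{t-1})-\sum_{s<t}\big(f_s-\bbe(f_s|\cf_{t-1})\big),\\
D_t&=\sum_{s\in\bbz}\big(\bbe(f_s|\cf_t)-\bbe(f_s|\cf_{t-1})\big)
\end{align*}
converge in $L^1$, and $f_t=D_t+g_t-g_{t+1}$. The $D_t$ are stationary ergodic martingale differences. The weak type inequality of \citet{B66} states that, for a universal constant $C$ and all $\lambda>0$,
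\[
\lambda\,\bbp\Big(\sum_{t=1}^nD_t^2>\lambda^2\Big)\le C\,\bbe\Big|\sum_{t=1}^nD_t\Big| .
\]
Along a subsequence the right-hand side is $o(\sqrt n)$. Taking $\lambda=\varepsilon\sqrt n$, we see that $n^{-1}\sum_{t\le n}D_t^2\to0$ in probability along this subsequence. The ergodic theorem gives $\bbe D_0^2=0$.

Again by the ergodic theorem, $g_t$ is the Ces\`aro limit of both
\[
g_t-g_{t+n}=\sum_{s=t}^{t+n-1}f_s\qquad\text{and}\qquad g_t-g_{t-n}=-\sum_{s=t-n}^{t-1}f_s .
\]
This proves the two measurability claims. By absolute regularity, the law of $(g_1,g_{n+1})$ therefore converges in total variation to that of two independent copies $(g,g')$ of $g_0$. Now $g_1-g_{n+1}=W_n$ always lies in the countable group generated by the values of $f$. Hence so does $g-g'$, almost surely. By Fubini's theorem, $g$ is concentrated on one coset of this group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} under \textup{(S)}]
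Suppose that the lower limit is zero. Let $V_t$ be the initial vertex of the edge $\Pi_t$, which is also the terminal vertex of $\Pi_{t-1}$. By Lemma~\ref{lem:cob}, $Y_t=(g_t,V_t)$ is a function of $(\Pi_s)_{s<t}$ and also of $(\Pi_s)_{s\ge t}$, and its law has an atom $y$. Absolute regularity gives
\[
\bbp(Y_1=Y_{n+1}=y)\to\bbp(Y_0=y)^2>0 .
\]
On this event the walk $\Pi_1,\dots,\Pi_n$ is closed and $W_n=0$. So $N_n$ is an integer circulation of mass $n$ with $\langle f,N_n\rangle=0$. Since $N_n/n\to p$ in probability, we can choose values $c_n$ of $N_n$ as required in Lemma~\ref{lem:closing}.
\end{proof}

\subsection{Independent innovations}

Assume (I). Let $\Delta(n,k)$ be the change in $\sum_tf(\Pi_t^{(k)})$ when $Z_1,\dots,Z_n$ are replaced by independent copies. Only the terms with $1-k\le t\le n+k$ can change. The following lemma, proved in Appendix~\ref{app}, says that sublinear variance forces this change to be exactly zero with high probability.

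\begin{lemma}\label{lem:resample}
If \textup{(I)} holds and $\liminf_n\Var(W_n)/n=0$, then $\bbp(\Delta(k,k)\ne0)\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} under \textup{(I)}]
Suppose that the lower limit is zero. Read a word $z$ of $n\ge2k+1$ innovations cyclically, and apply $\psi_k$ to its $n$ windows of radius $k$. Let $C_k(z)$ count the resulting patterns, and let $T_k(z)=\langle f,C_k(z)\rangle$. Put $k(n)=\lfloor n/10\rfloor$, and write $C^{n}$ and $T^{n}$ for these quantities when $z=(Z_1,\dots,Z_n)$ and $k=k(n)$.

\emph{Step 1: $C^n$ is a circulation close to $np$.} Two neighbouring windows together form an i.i.d.\ string. Their patterns therefore fail to be consecutive edges with probability at most $2\delta_{k(n)}$. As $n\delta_{k(n)}\to0$, the vector $C^n$ is an integer circulation of mass $n$ with probability tending to one. On each half of the cycle the patterns are distributed like a stretch of $(\Pi_t^{(k(n))})$, and such a stretch coincides with that of $(\Pi_t)$ with probability tending to one. Hence $C^n/n\to p$ in probability.

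\emph{Step 2: $T^n$ is nearly deterministic.} Let $k=k(n)$. Since $5k\le n$, resampling an arc of length $k$ changes $T^n$ by a variable distributed like $\Delta(k,k)$. For large $n$, eleven such arcs cover the cycle. Resampling them one after another produces an independent copy of $T^n$. By Lemma~\ref{lem:resample}, this copy equals $T^n$ with probability tending to one. So there are numbers $\tau_n$ with $\bbp(T^n=\tau_n)\to1$, and Step~1 gives $\tau_n/n\to\langle f,p\rangle=0$.

\emph{Step 3: $\tau_n=0$ for large $n$.} If the words $z_1,z_2,z_3$ have length at least $2k$, then
\[
T_k(z_1z_2)+T_k(z_2z_3)+T_k(z_3z_1)=T_k(z_1z_2z_3)+T_k(z_1z_3z_2).
\]
Indeed, on either side each window inside a word occurs twice, and each window across an ordered junction $z_iz_j$, $i\ne j$, occurs once.

Take independent i.i.d.\ words whose lengths $n_1,n_2,n_3$ tend to infinity and differ by at most two, and let $k=k(n_1+n_2+n_3)$. Changing the radius in $T_k(z_iz_j)$ from $k$ to $k(n_i+n_j)$ alters its value with probability at most $2(n_i+n_j)\delta_{k(n_i+n_j)}\to0$. Thus all five terms equal the corresponding $\tau$ with probability tending to one. For all sufficiently large lengths of this kind we obtain
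\[
\tau_{n_1+n_2}+\tau_{n_2+n_3}+\tau_{n_3+n_1}=2\tau_{n_1+n_2+n_3}.
\]
Comparing the triples $(a+1,a+1,b)$ and $(a,a+2,b)$ for $b\in\{a,a+1\}$ gives $\tau_{n+2}-2\tau_{n+1}+\tau_n=0$ for all large $n$. So $\tau_n$ is eventually affine in $n$. Its slope is zero by Step~2. The triple $(a,a,a)$ gives $3\tau_{2a}=2\tau_{3a}$, so its intercept is zero too.

By Steps 1--3 we can choose values $c_n$ of $C^n$ as required in Lemma~\ref{lem:closing}.
\end{proof}

\section{Time Series with Vanishing Limit Variance}\label{sec:examples}

All our examples are concatenations of blocks with prescribed pattern counts.

\subsection{Blocks and rounding}

\begin{lemma}\label{lem:blocks}
To every integer circulation $c$ with all $c_\pi\ge d$ and with mass $L$ one can assign a permutation $\rho(c)$ of length $M=L-d+1$, with the following property. Call
\[
(r_1,\dots,r_{d-1},y_1,\dots,y_M)
\]
a \emph{$c$-block} if $1<r_1<\dots<r_{d-1}$ and the $y_j\in(0,1)$ have the ranks $\rho(c)$. If a $c$-block is followed by any $c'$-block, then the patterns of the $L$ windows starting in the first block depend only on $c$, and their count vector is $c$.
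\end{lemma}

\begin{proof}
We shall make the first $d-1$ and the last $d-1$ of the $y_j$ increasing. The windows starting at $r_1,\dots,r_{d-1}$ then have the patterns $(i+1,\dots,d,1,\dots,i)$, $1\le i<d$. These form a closed walk at the increasing vertex. The last $d-1$ windows, which reach into the next block, are increasing. Together these $2(d-1)$ windows contribute a fixed circulation $b$ with entries at most $d-1$.

The circulation $c-b$ has positive entries. By Euler's theorem it is the count vector of a closed walk at the increasing vertex. Every walk is realized by distinct numbers in $(0,1)$, because each edge merely prescribes a gap among the previous $d-1$ numbers for the next one. Our walk has $L-2(d-1)$ edges and so requires $M$ numbers. Let $\rho(c)$ be their ranks.
\end{proof}

Let $p\in P_d^\circ$ lie in a lattice flat $A$. Write $p=m+\sum_{j=1}^r\alpha_jv_j$, where $m\in\Lambda\cap A$ and the $v_j$ are differences of points of $\Lambda\cap A$. For $L\ge1$ and $\eta$ uniform on $(0,1)$, put
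\[
R(L,\eta)=Lm+\sum_{j=1}^r\lfloor L\alpha_j+\eta\rfloor v_j .
\]
This is an integer circulation of mass $L$. With $K=\sum_j\|v_j\|_\infty$, it satisfies
\begin{equation}\label{eq:round}
R(L,\eta)/L\in A,\qquad\bbe R(L,\eta)=Lp,\qquad\|R(L,\eta)-Lp\|_\infty\le K .
\end{equation}
Fix an integer $\ell$ with $\ell\min_\pi p_\pi\ge d+3K$.

Consider a stationary set of \emph{markers} $\dots<t_0\le0<t_1<\dots$ with gaps $L_i=t_{i+1}-t_i\ge\ell$. Let $(U_t)$, $(\eta_t)$ and $(\xi_t)$ be i.i.d.\ uniform on $(0,1)$, independent of each other and of the markers. Suppose that we have chosen, in a shift-equivariant way and without using $(\xi_t)$, amplitudes $\lambda_i\in(0,1]$ and integer circulations $c_i$ of mass $L_i$ with entries at least $d$. We define $(X_t)$ on $[t_i,t_{i+1})$ as the $c_i$-block with
\begin{equation}\label{eq:fill}
r_j=j+\xi/2,\qquad y_j=\lambda_i\,\frac{\rho(c_i)_j-\xi/2}{L_i},
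\end{equation}
where each site $t$ uses its own $\xi=\xi_t$.

This series is stationary and bounded. Given all variables except $(\xi_t)$, the $X_t$ are independent and have densities, so the finite-dimensional distributions are absolutely continuous. Let $J_n$ be the set of indices of the blocks contained in $[1,n]$. By Lemma~\ref{lem:blocks},
\begin{equation}\label{eq:blocksum}
N_n-np=\sum_{i\in J_n}(c_i-L_ip)+E_n ,
\end{equation}
where $\|E_n\|_1$ is at most twice the total length of the blocks covering $1$ and $n$. Suppose that $\bbe L_0<\infty$ and that $c_i$ has conditional mean $L_ip$ given the markers. Then $\bbe N_n=np+O(1)$, and by stationarity the pattern distribution is exactly $p$.

We use two sets of markers.

\emph{Finitely dependent markers.} By \citet[Corollary~6]{HL16}, a shift of finite type on $\bbz$ carries a stationary finitely dependent process if the possible recurrence times of some allowed word have greatest common divisor one. This applies to the binary sequences in which successive ones are at distance $\ell$ or $\ell+1$.

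\emph{Coin-tossing markers.} Let $(B_t)$ be fair coin tosses, and call $t$ a marker if $(B_t,\dots,B_{t+\ell-1})=(1,0,\dots,0)$. Disjoint stretches of length $\ell$ begin with a marker independently, each with probability $2^{-\ell}$. In particular, $L_0$ has an exponential tail. Here the background $Z_t=(B_t,U_t,\eta_t,\xi_t)$ is i.i.d.

\subsection{Exceptional distributions}

\begin{proposition}\label{prop:exist}
Let $p\in P_d^\circ$ be $w$-exceptional. Then there are series as in Theorem~\ref{thm:main}\,\textup{(c)} and \textup{(d)}, with $\langle w,N_n-np\rangle$ bounded by a constant in the first case and bounded in $L^2$ in the second.
\end{proposition}

\begin{proof}
Let $A\ni p$ be a lattice flat on which $\langle w,\cdot\rangle$ is constant. Take $c_i=R(L_i,\eta_{t_i})$ and $\lambda_i=1$. By \eqref{eq:round}, the pattern distribution is $p$ and $\langle w,c_i-L_ip\rangle=0$. So \eqref{eq:blocksum} gives $\langle w,N_n-np\rangle=\langle w,E_n\rangle$.

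With finitely dependent markers, $E_n$ is bounded. Moreover, $X_t$ is a function of the markers and uniform variables within distance $\ell+1$ of $t$, so $(X_t)$ is finitely dependent. With coin-tossing markers, $E_n$ is bounded in $L^2$. In this case $\Pi_0$ is determined by $t_0$, $t_1$ and $\eta_{t_0}$, so $\delta_k$ decreases exponentially.
\end{proof}

Taking $w=p$ shows that (a) implies (c) and (d). Each of these implies (b), and the proof of Theorem~\ref{thm:main} is complete.

\subsection{Arbitrary distributions}

For general $p$ the rounding errors do not disappear under $\langle p,\cdot\rangle$. We make them telescope along a tree instead.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $A$ be the affine hull of $P_d$, and use coin-tossing markers. Give block $i$ the label $U_{t_i}$ and the amplitude $\lambda_i=1-U_{t_i}$.

Let $I_i$ be the largest interval of block indices which contains $i$ and on which $i$ has the largest label. It is almost surely finite. Each non-empty part of $I_i$ to the left or right of $i$ equals $I_j$, where $j$ has the largest label in that part. We call these $j$ the \emph{children} of $i$. Every $j$ has exactly one parent, namely whichever of the two indices adjacent to $I_j$ has the smaller label. Put
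\[
L_i^*=\sum_{j\in I_i}L_j,\qquad R_i=R(L_i^*,\eta_{t_i}),\qquad\epsilon_i=R_i-L_i^*p,
\]
and define
\[
c_i=R_i-\sum_{j\text{ child of }i}R_j=L_ip+\epsilon_i-\sum_{j\text{ child of }i}\epsilon_j .
\]
Then $c_i$ is an integer circulation of mass $L_i$, with entries at least $\ell\min p-3K\ge d$. Given markers and labels, the $\epsilon_i$ are independent, centered and uniformly bounded. Hence \eqref{eq:fill} defines a series with pattern distribution $p$.

\emph{Fluctuations.} After cancellation, the sum in \eqref{eq:blocksum} contains one term $\pm\epsilon_j$ for each tree edge with exactly one endpoint in $J_n$. Here $j$ is the child on that edge, so these indices are distinct. If $i\in J_n$ is such an endpoint, then $I_i$ contains the first or the last index of $J_n$. So the label of $i$ is a record when $J_n$ is read from the left or from the right. Given the markers, the expected number of such records is at most $2(1+\log n)$, and each index lies on at most three edges. Since $E_n$ is bounded in $L^2$, we obtain $\bbe|N_n-np|^2=O(\log n)$. The rate for $S_n^d$ follows from \eqref{eq:identity}.

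\emph{Approximation.} Let $k\ge2\ell$. Let $H_k$ be the event that some marker in $[-k,t_0)$ and some marker in $(0,k-\ell]$ carry labels larger than $U_{t_0}$. Then $H_k\in\ca_{-k}^k$. On $H_k$ the variables $Z_{-k},\dots,Z_k$ determine $c_0$, and hence $X_0$ and $\Pi_0$.

Let $\kappa$ be the smaller of the numbers of markers in these two intervals. A binomial tail bound gives $\bbp(\kappa<\gamma k)=O(e^{-\gamma k})$ for some $\gamma>0$. Given the markers and $U_{t_0}=x$, the event $H_k$ fails with probability at most $2x^\kappa$. Therefore
\[
\delta_k\le\bbp(H_k^c)\le2\,\bbe(\kappa+1)^{-1}=O(k^{-1}).
\]
Put $\widetilde X=X_0$ if $H_k$ occurs or if site $0$ carries one of the entries $r_j$, and $\widetilde X=0$ otherwise. This variable is $\ca_{-k}^k$-measurable, and $|X_0-\widetilde X|\le(1-U_{t_0})1_{H_k^c}$. Thus
\[
a_k\le2\,\bbe|X_0-\widetilde X|\le4\,\bbe\int_0^1(1-x)x^\kappa\,dx=O(k^{-2}).
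\]

\emph{Minimal spread.} The window $\overline X_0$ contains entries $y_j$ of block $0$ only, and entries $r_j$ of at most one block. By \eqref{eq:fill}, $\ms(\overline X_0)\ge(1-U_{t_0})/(2L_0)$. Hence $\bbp(\ms(\overline X_0)\le\varepsilon)\le2\varepsilon\,\bbe L_0$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Patterns of order two and three}

For $d=2$ and $p\in P_2^\circ$, condition (S) implies that $\sigma^2>0$ if and only if $p\ne u$.

For $d=3$, list the patterns as $123,132,213,231,312,321$. Circulations are characterized by $c_{132}+c_{231}=c_{213}+c_{312}$. The distribution
\[
p=\tfrac1{10}(1,1,1,2,2,3)
\]
has $S^3=1/5$, and $m=(-1,1,0,0,1,0)$ solves \eqref{eq:dioph}. So there is a finitely dependent series for which the first term of \eqref{eq:sigma} equals $3/500$ and is cancelled exactly by the covariances. In contrast, $(2,1,1,1,1,2)/8$ is not in $\mathcal E_3$, because $8$ does not divide $12$.

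The next corollary applies in particular to Gaussian series, whose distributions have the stated form by symmetry \citep{BS07}.

\begin{corollary}
Assume \textup{(S)}, $d=3$ and $p=(x,y,y,y,y,x)$ with $x,y>0$. Then $\sigma^2>0$ if and only if $p\ne u$.
\end{corollary}

\begin{proof}
For $m\in\Lambda$ we have $\langle p,m\rangle=x+2j(y-x)$ with $j=m_{132}+m_{231}\in\bbz$. On the other hand, $S^3=x+4y(y-x)$ and $0<4y<1$. So \eqref{eq:dioph} forces $x=y$.
\end{proof}

\subsection{The limit law in the degenerate case}

\begin{theorem}\label{thm:law}
Assume \textup{(S)} and $\sigma^2=0$. Then
\[
n(S_n^d-S^d)\xrightarrow{d}|G|^2+2(g-g')-(1-S^d).
\]
Here $G$ is as in \eqref{eq:clt}, $g$ and $g'$ have the discrete law from Lemma~\ref{lem:cob} with $w=p$, and the three are independent. The variable $g$ is constant if and only if $p$ is uniform on its support.
\end{theorem}

\begin{proof}
In \eqref{eq:identity} we have $\langle p,N_n-np\rangle=g_1-g_{n+1}$. The variable $g_1$ is a function of the patterns up to time $0$, and $g_{n+1}$ is a function of those after time $n$. Omitting the first and last $\lfloor n^{1/4}\rfloor$ windows changes $n^{-1/2}(N_n-np)$ by $o(1)$. Absolute regularity of $(\Pi_t)$ now makes the three variables asymptotically independent, and \eqref{eq:clt} gives the limit. Finally, $g$ is constant exactly when $p_{\Pi_0}=S^d$ almost surely.
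\end{proof}

For uniform $p$ the limit is a shifted Gaussian quadratic form, as found by \citet{W22} for i.i.d.\ data. If $\sigma^2$ vanishes by cancellation, the rate is still exactly $1/n$, but the two ends of the sample contribute an additional discrete term.

\subsection{Other entropies}

Let $H$ be the Shannon entropy or a R\'enyi entropy of positive order, and let $p\in P_d^\circ$. Under (S), the delta method gives $H(N_n/n)$ the limit variance $w'\Sigma w$ with $w=\nabla H(p)$.

\begin{corollary}
This variance vanishes for some series satisfying \textup{(S)} with pattern distribution $p$ if and only if $p$ maximizes $H$ among the probability vectors in some lattice flat. For each $H$ there are at most countably many such $p$.
\end{corollary}

\begin{proof}
The function $H$ is an increasing transform of a strictly concave function. So $\langle w,\cdot\rangle$ is constant on a flat through $p$ exactly when $p$ is the unique maximizer of $H$ there. Apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:exist}, and note that there are only countably many lattice flats.
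\end{proof}

Two questions remain open. Our constructions need all $p_\pi>0$, so with forbidden patterns we have only shown that $p\in\mathcal E_d$ is necessary. Also, for a dependent background we do not know whether (S) can be replaced by $\beta_k+\delta_k=o(1/k)$.

\appendix
\section{Resampling Independent Innovations: Auxiliary Results}\label{app}

We keep the notation of Section~\ref{sec:lower} and assume (I). For $s>0$ put
\[
x(n,k,s)=\bbe\big[1-\cos(s\Delta(n,k))\big].
\]

\begin{lemma}
We have $0\le x(n,k,s)\le1$. For positive integers $M$ and $N$, for $k'\ge k$ and for $l\ge n+2k$,
\begin{align}
x(n,k,Ms)&\le M^2x(n,k,s),\label{eq:a}\\
x(N(n+4k),k,s)&\ge1-(1-x(n,k,s))^N,\label{eq:b}\\
|x(n,k',s)-x(n,k,s)|&\le4(n+2k')\,\delta_k\min(2,s),\label{eq:c}\\
x(n,k,s)&\le s^2\Var(W_l)+2sl\delta_k.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:a} follows from $|\sin My|\le M|\sin y|$.

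Let $I\subset\bbz$ be finite, let $J$ be a finite interval containing its $k$-neighbourhood, and put $\Phi=\exp(is\sum_{t\in J}f(\Pi_t^{(k)}))$. At the point $s$, the characteristic function of the change caused by resampling $I$ equals
\[
\bbe\big|\bbe(\Phi\,|\,Z_t,\ t\notin I)\big|^2 .
\]
This number lies in $[|\bbe\Phi|^2,1]$, and it does not increase when $I$ is enlarged.

An interval of length $N(n+4k)$ contains $N$ intervals of length $n$ with disjoint $2k$-neighbourhoods. Resampling their union causes a change which is a sum of $N$ independent copies of $\Delta(n,k)$. This proves \eqref{eq:b}.

For \eqref{eq:c}, let $Q$ count the disagreements between $\Pi_t^{(k)}$ and $\Pi_t^{(k')}$ for $1-k'\le t\le n+k'$, before and after resampling. Then $\bbe Q\le4(n+2k')\delta_k$ and $|\Delta(n,k)-\Delta(n,k')|\le Q$. So the two cosines differ by at most $Q\min(2,s)$.

For \eqref{eq:d}, take $|J|=l$. Then $x(n,k,s)\le1-|\bbe\Phi|^2$ and $|\bbe\Phi-\bbe e^{isW_l}|\le sl\delta_k$. It remains to note that $1-|\bbe e^{isW_l}|^2\le s^2\Var(W_l)$.
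\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Suppose that $\bbp(\Delta(k,k)\ne0)>\gamma$ for infinitely many $k$, where $0<\gamma\le1/20$. We show that $\Var(W_l)$ grows at least linearly.

\emph{Step 1: passing to small frequencies.} The average of $x(k,k,s)$ over $s\in(0,T)$ tends to $\bbp(\Delta(k,k)\ne0)$ as $T\to\infty$. By (I) we may therefore choose $k$ and $s$ such that $x(k,k,s)\ge\gamma$ and $960\,j\delta_j\le2\gamma$ for all $j\ge k$. By \eqref{eq:b} with $N=8$ and by \eqref{eq:c},
\[
x(40k,40k,s)\ge1-(1-\gamma)^8-960\,k\delta_k\ge6\gamma-2\gamma=4\gamma .
\]
Now \eqref{eq:a} gives $x(40k,40k,s/2)\ge\gamma$, and the step can be repeated. With $\theta=\sup_kk\delta_k$, we thus find $k_0$ and $s_0$ such that
\[
x(k_0,k_0,s_0)\ge\gamma,\qquad420\,\theta s_0\le\gamma/8 .
\]

\emph{Step 2: linear growth.} Put
\[
k_j=4^jk_0,\qquad s_j=3^{-j}s_0,\qquad n_j=(21\cdot5^j-20\cdot4^j)k_0,
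\]
and $x_j=x(n_j,k_j,s_j)$. Then $n_0=k_0$, $n_{j+1}=5(n_j+4k_j)$ and $n_j+2k_j\le21\cdot5^jk_0$. Applying \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:b} in turn, we get
\[
9x_{j+1}\ge1-(1-x_j)^5-420\,\theta s_0(5/12)^j\ge1-(1-x_j)^5-\frac\gamma8(5/12)^j .
\]
We claim that
\[
x_j\ge y_j:=\frac\gamma2\big[(5/9)^j+(5/12)^j\big].
\]
This holds for $j=0$. For the induction step, note that $1-(1-y_j)^5\ge5y_j-10y_j^2$ and
\[
10y_j^2\le10\gamma^2(25/81)^j\le\frac\gamma2(5/12)^j .
\]
Hence $x_j\ge y_j$ implies $9x_{j+1}\ge5y_j-\frac{5\gamma}8(5/12)^j=9y_{j+1}$, which proves the claim.

Finally, let $21\cdot5^jk_0\le l\le105\cdot5^jk_0$. By \eqref{eq:d},
\[
s_j^2\Var(W_l)\ge y_j-210\,\theta s_0(5/12)^j\ge\frac\gamma2(5/9)^j .
\]
Consequently $\Var(W_l)\ge\gamma l/(210\,k_0s_0^2)$ for all $l\ge21k_0$. This contradicts $\liminf_l\Var(W_l)/l=0$.
\end{proof}

\end{document}
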